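# One Linear System for Markov Ranking: A Short Proof that Optimal Rankings, Markov Sets and Top Cycles Are Recovered

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the ranking of $n$ items from randomly sampled pairwise comparisons, assuming that no pair is tied and that every pair can be sampled. Rajkumar, Ghoshal, Lim and Agarwal (2015) proved three high-probability guarantees for their Parametrized Markov algorithm. Given enough samples, it finds an optimal ranking under a restricted low-noise condition that includes the Bradley–Terry–Luce model. For general preferences and a large enough parameter, it ranks the Markov set at the top, and likewise the top cycle. We derive all three guarantees from one linear system satisfied by the stationary distribution. The proof needs no perturbation theorem for Markov chains, no ergodicity coefficient and no induction along paths. It also lowers the thresholds on the parameter slightly, and shows that the threshold for the top cycle preserves every strict inequality between Markov scores.

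## 1. Introduction

When pairwise preferences contain cycles, no ranking agrees with all of them. A natural goal is then to place a recognized set of winners, such as the top cycle or the Markov set, ahead of the other items. The Parametrized Markov (PM) algorithm of Rajkumar et al. (2015) sharpens the observed win frequencies with an exponent $c$ and then applies Rank Centrality (Negahban et al., 2012). Its three guarantees, Theorems 9–11 of that paper, are the main result that we reprove.

**Contributions.** Suppose a chain moves from $i$ to $k$ at rate $h_{ik}$, where $h_{ik}+h_{ki}=1$. Its stationary distribution $\pi$ then satisfies

$$\sum_{k=1}^n h_{ik}(\pi_i+\pi_k)=1\qquad\text{for every } i. \tag{1}$$

Each guarantee comes from one elementary property of this system.

| Guarantee | Property of (1) | Earlier range of $c$ | Range proved here |
|---|---|---|---|
| Optimal ranking under restricted low noise | Its left side is monotone | $1\le c<\infty$ | $1\le c<\infty$ |
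| Markov set at the top | Its quadratic form is positive definite | $c\ge\frac{\ln(4n/\beta)}{\ln\hat\alpha}$ | $c\ge\frac{\ln(3n/\beta)}{\ln\hat\alpha}$ |
| Top cycle at the top | For a tournament, its matrix also has integer entries | $c\ge\frac{(n+1)\ln(4n)}{\ln\hat\alpha}$ | $c\ge\frac{\ln(3n^{n+1})}{\ln\hat\alpha}$ |

Here $\beta$ is the gap below the largest Markov score, and $\hat\alpha$ is the smallest empirical odds in favor of a pairwise winner. Apart from basic linear algebra and the existence of stationary distributions, the only outside tool is Hoeffding's inequality.

**Organization.** Section 2 gives the setting and Section 3 discusses earlier work. Section 4 states the results and Section 5 concludes. Complete proofs are in Appendix A.

## 2. Preliminaries and Background

**Preferences.** Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Call $H\in[0,1]^{n\times n}$ *complementary* if $h_{ij}+h_{ji}=1$ for all $i,j$. In particular $h_{ii}=\frac12$. Rajkumar et al. use a zero diagonal, which makes no difference because the algorithm ignores the diagonal.

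The preference matrix $P$ is complementary, and $p_{ij}$ is the probability that $j$ wins a comparison against $i$. We say that $i$ *beats* $j$, written $i\succ j$, if $p_{ij}<\frac12$. Throughout, there are no ties:

$$\gamma_{\min}=\min_{i\ne j}\left|p_{ij}-\tfrac12\right|>0 .$$

**Samples.** We observe $m$ independent comparisons. Each selects the pair $\{i,j\}$ with probability $\mu_{ij}$ and draws its winner according to $P$. We assume $\mu_{\min}=\min_{i<j}\mu_{ij}>0$.

Let $\hat p_{ij}$ be the fraction of comparisons of $\{i,j\}$ won by $j$. Set $\hat p_{ij}=\hat p_{ji}=0$ if the pair is never compared, and set $\hat p_{ii}=\frac12$. For $0<\eta\le\frac12$, define the event

$$\mathcal E(\eta)=\bigl\{\,|\hat p_{ij}-p_{ij}|<\eta\ \text{ for all } i\ne j\,\bigr\}.$$

On this event every pair has been compared, since $\max(p_{ij},p_{ji})\ge\frac12$. Hence $\hat P$ is complementary. If also $\eta\le\gamma_{\min}$, then $\hat p_{ij}<\frac12$ exactly when $i\succ j$.

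**The algorithm.** The *chain of* a matrix $H\in[0,1]^{n\times n}$ moves from $i$ to each $j\neq i$ with probability $h_{ij}/n$, and otherwise stays at $i$. Define

$$g_c(p)=\frac{p^c}{p^c+(1-p)^c}\quad(1\le c<\infty),\qquad g_\infty(p)=\mathbb 1\left(p>\tfrac12\right).$$

For finite $c$, the function $g_c$ is strictly increasing on $[0,1]$ and satisfies $g_c(p)+g_c(1-p)=1$.

> **Algorithm 1: Parametrized Markov (PM)** (Rajkumar et al., 2015)
>
> **Input:** $\hat P$ and a parameter $c\in[1,\infty]$.
>
> 1. Set $\hat h_{ij}=g_c(\hat p_{ij})$ for $i\ne j$, and $\hat h_{ii}=\frac12$.
> 2. Find a stationary distribution $\hat\pi$ of the chain of $\hat H$.
>
> **Output:** The items in decreasing order of $\hat\pi$, with ties broken arbitrarily.

The case $c=1$ is Rank Centrality. The case $c=\infty$ is the Unweighted Markov algorithm.

**Conditions on preferences.** The matrix $P$ has the *restricted low-noise* (RLN) property if $i\succ j$ implies $p_{ik}<p_{jk}$ for all $k\notin\{i,j\}$. For such $P$, put

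$$r_{\min}=\min_{i,j,k\text{ distinct}}|p_{ik}-p_{jk}|>0,$$

with $r_{\min}=\infty$ if $n=2$. A Bradley–Terry–Luce (BTL) matrix has $p_{ik}=w_k/(w_i+w_k)$ for positive weights $w$. It is RLN, because $i\succ j$ means $w_i>w_j$.

The *pairwise disagreement* (PD) error of a ranking penalizes the pairs $i\succ j$ in which $j$ is placed above $i$. A ranking with no such pair is optimal.

**Tournament solutions.** A nonempty set is *dominant* if each member beats each nonmember. Dominant sets are nested, since two items cannot beat each other. The smallest one is the *top cycle* $\mathrm{TC}(P)$. If there is a Condorcet winner, meaning an item that beats all others, it is the only member of the top cycle.

Let $T$ be the complementary matrix with $t_{ij}=0$ whenever $i\succ j$. The vector $s$ of *Markov scores* is the stationary distribution of the chain of $T$, which is unique by Lemma 5 below. The *Markov set* is $\mathrm{MA}(P)=\arg\max_i s_i$. When $\mathrm{MA}(P)\neq[n]$, put

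$$\beta=\max_i s_i-\max_{j\notin \mathrm{MA}(P)}s_j .$$

A set is ranked *at the top* if all its members precede all its nonmembers. Finally, let

$$\hat\alpha=\min\{\hat p_{ji}/\hat p_{ij}:\ \hat p_{ij}<\hat p_{ji}\}\in(1,\infty].$$

We read $\hat\alpha^{-c}$ as $0$ when $\hat\alpha$ or $c$ is infinite.

## 3. Related Work and Existing Results

**The original proof.** The closest work is Rajkumar et al. (2015), and we know of no other proof of their PM guarantees. Their argument has three parts:

- For RLN preferences, they prove that $g_c$ preserves the RLN property. They then solve two stationarity equations for $\pi_i$ and $\pi_j$, compare the coefficients, and treat vanishing denominators separately (their Proposition 14 and Theorem 15).
- For the Markov set, they invoke the perturbation bound of Seneta (1988) and Cho & Meyer (2001). They estimate the ergodicity coefficient and the matrix norm that appear in it (their Theorem 16, Lemmas 17–18 and Theorem 19).
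- For the top cycle, they add the bound $s_i\ge n^{-n}$ for $i\in\mathrm{TC}(P)$, for which they indicate an argument along chains of wins (their Theorem 20).

The algorithm, the RLN property and the plan of comparing $\hat\pi$ with $s$ are theirs. The reduction to an event on which $\hat P$ is close to $P$ goes back to Rajkumar & Agarwal (2014). We keep that outline and replace the three arguments above by (1).

**Classical ingredients.** The stationary scores are the fair-bets scores of Daniels (1969) and Moon & Pullman (1970). Laslier (1997) treats the Markov set and its relation to the top cycle. System (1) is an instance of the standard device of adding a rank-one matrix to the stationarity equations (Paige et al., 1975). Exploiting the fixed symmetric part of a tournament matrix is familiar from eigenvalue bounds (Brauer & Gentry, 1968).

Bounding denominators through determinants is also standard. Skomra (2021) reviews this method for Markov chains and proves optimal general bounds, which also imply the spacing in our Lemma 6(b). What we add is the observation that the single matrix behind (1) makes all the required estimates immediate.

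**Later work.** Chen et al. (2019) and Yang & Ma (2026) prove entrywise error bounds for Rank Centrality under the BTL model. Shah & Wainwright (2018) analyze win counting for general preferences. These results address different questions from the recovery of tournament solutions by PM.

## 4. Guarantees for the Parametrized Markov Algorithm

Throughout, $\gamma_{\min}>0$, $\mu_{\min}>0$ and $\delta\in(0,1)$. Define

$$m_0(\eta)=\frac{1}{\mu_{\min}\,\eta^2}\,\ln\frac{n^2}{\delta}.$$

**Lemma 1 (Concentration).** *If $0<\eta\le\frac12$ and $m\ge m_0(\eta)$, then $\mathcal E(\eta)$ has probability at least $1-\delta$.*

**Theorem 2 (Optimal ranking).** *Let $P$ be RLN, for example BTL, and let $\eta=\min(\gamma_{\min},r_{\min}/2)$. The following holds on $\mathcal E(\eta)$, and hence with probability at least $1-\delta$ if $m\ge m_0(\eta)$. For every $1\le c<\infty$, PM ranks $i$ above $j$ whenever $i\succ j$, and so minimizes the PD error.*

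**Theorem 3 (Markov set).** *Exclude the trivial case $\mathrm{MA}(P)=[n]$. The following holds on $\mathcal E(\gamma_{\min})$, and hence with probability at least $1-\delta$ if $m\ge m_0(\gamma_{\min})$. For every $c\in[1,\infty]$ with*

$$c\ge\frac{\ln(3n/\beta)}{\ln\hat\alpha},$$

*PM ranks $\mathrm{MA}(P)$ at the top.*

**Theorem 4 (Top cycle and Markov order).** *The following holds on $\mathcal E(\gamma_{\min})$, and hence with probability at least $1-\delta$ if $m\ge m_0(\gamma_{\min})$. For every $c\in[1,\infty]$ with*

$$c\ge\frac{\ln(3n^{n+1})}{\ln\hat\alpha},$$

*PM ranks $i$ above $j$ whenever $s_i>s_j$. In particular, it ranks both $\mathrm{TC}(P)$ and $\mathrm{MA}(P)$ at the top, and it ranks a Condorcet winner first if there is one.*

**Relation to the original statements.** Theorems 2, 3 and 4 give Theorems 9, 10 and 11 of Rajkumar et al. (2015), in the form established in that paper's supplement. We worked from the supplement, which does not restate the numerical hypothesis on $m$, so we do not compare its constants with those of $m_0$. The proofs there use that hypothesis only to obtain $\mathcal E(\min(\gamma_{\min},r_{\min})/2)$ or $\mathcal E(\gamma_{\min}/2)$, and these events are contained in ours. Those proofs apply the thresholds on $c$ to the matrix $\hat P$, as we do.

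Our arguments on the events $\mathcal E(\eta)$ are deterministic. Taking $\hat P=P$ therefore gives their Theorems 15, 19 and 20. Taking $c=\infty$ gives their Theorems 7 and 8 on the Unweighted Markov algorithm.

**Choosing $c$ before sampling.** On $\mathcal E(\gamma_{\min}/2)$ we have

$$\ln\hat\alpha\ge\ln\frac{1+\gamma_{\min}}{1-\gamma_{\min}}\ge2\gamma_{\min}.$$

Thus for $m\ge4m_0(\gamma_{\min})$, the conclusions of Theorems 3 and 4 hold with probability at least $1-\delta$ with $2\gamma_{\min}$ in place of $\ln\hat\alpha$.

## 5. Conclusion

Once every pair has been compared, complementarity turns the stationarity equations into system (1). The monotonicity, positive definiteness and integrality of this system account for the three PM guarantees. They also show that one threshold on $c$, computable from $n$ and $\hat\alpha$ alone, serves for both the top cycle and the Markov set.

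## A. Proofs of Results in Section 4

We first prove the concentration bound. We then derive system (1) and two lemmas about it, after which each theorem takes a few lines. Below, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the all-ones vector.

### A.1. Proof of Lemma 1

*Proof.* Hoeffding's inequality (Hoeffding, 1963) states that the mean of $N\ge1$ independent Bernoulli($p$) variables differs from $p$ by at least $\eta$ with probability at most $2e^{-2N\eta^2}$.

Fix a pair $\{i,j\}$ and condition on the number $N\sim\mathrm{Bin}(m,\mu_{ij})$ of its comparisons. The pair violates the condition in $\mathcal E(\eta)$ with conditional probability at most $2e^{-2N\eta^2}$. This holds trivially for $N=0$. Averaging over $N$, and using $1-e^{-t}\ge t/2$ for $t\in[0,1]$, gives

$$\mathbb E\bigl[2e^{-2N\eta^2}\bigr]=2\bigl(1-\mu_{ij}(1-e^{-2\eta^2})\bigr)^m\le2e^{-m\mu_{\min}\eta^2}\le\frac{2\delta}{n^2}.$$

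A union bound over the $\binom n2$ pairs finishes the proof. ∎

### A.2. Auxiliary Results Needed for Theorems 2–4

Let $H$ be complementary and let $\pi$ be a stationary distribution of its chain. The flow out of $i$ equals the flow into $i$, so

$$\sum_k\pi_ih_{ik}=\sum_k\pi_kh_{ki}=\sum_k\pi_k(1-h_{ik})=1-\sum_k\pi_kh_{ik}.$$

This is (1). In matrix form it reads

$$M_H\,\pi=\mathbf 1,\qquad\text{where } M_H=H+\operatorname{diag}(H\mathbf 1).$$

**Lemma 5 (Stability).** *Let $H,H'$ be complementary, with $|h_{ij}-h'_{ij}|\le\varepsilon$ for all $i,j$. Then any stationary distributions $\pi,\pi'$ of their chains satisfy $\|\pi-\pi'\|\le2n\varepsilon$. In particular, taking $H'=H$, the stationary distribution is unique.*

*Proof.* Let $x=\pi-\pi'$. Since $H+H^\top=\mathbf 1\mathbf 1^\top$ and $(H\mathbf 1)_i\ge h_{ii}=\frac12$,

$$x^\top M_Hx=\tfrac12(\mathbf 1^\top x)^2+\sum_i(H\mathbf 1)_i\,x_i^2\ \ge\ \tfrac12\|x\|^2 .$$

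By (1), $M_Hx=(M_{H'}-M_H)\pi'$, which is a convex combination of the columns of $M_{H'}-M_H$. In each column, the diagonal entry has absolute value at most $(n-1)\varepsilon$, and the other $n-1$ entries have absolute value at most $\varepsilon$. Hence

$$\|M_Hx\|\le\varepsilon\sqrt{(n-1)^2+(n-1)}\le n\varepsilon .$$

The Cauchy–Schwarz inequality now gives $\frac12\|x\|^2\le n\varepsilon\|x\|$. ∎

**Lemma 6 (Markov scores).**

*(a) $s_i>0$ if and only if $i\in\mathrm{TC}(P)$.*

*(b) If $s_i>s_j$, then $s_i-s_j\ge n^{-n}$.*

*Proof.* (a) The chain of $T$ can step from $i$ to $j\ne i$ exactly when $j\succ i$. So the dominant sets are exactly the nonempty sets that the chain cannot leave. The support of a stationary distribution is such a set, so the support of $s$ contains $\mathrm{TC}(P)$. Conversely, the chain cannot leave $\mathrm{TC}(P)$, so it has a stationary distribution supported within that set. By uniqueness, this distribution is $s$.

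(b) The matrix $M_T$ is invertible, since $x^\top M_Tx\ge\frac12\|x\|^2$ for every $x$ by the computation in Lemma 5. Its entries are nonnegative integers, namely $t_{ik}$ off the diagonal and $1+\sum_{k\ne i}t_{ik}$ on it. They sum to $2\sum_{i,k}t_{ik}=n^2$.

Expanding the determinant shows that $|\det M_T|$ is at most the product of the row sums. By the inequality of arithmetic and geometric means, this product is at most $n^n$. By Cramer's rule, every coordinate of $s=M_T^{-1}\mathbf 1$ is an integer multiple of $1/|\det M_T|\ge n^{-n}$. ∎

### A.3. Proof of Theorem 2

*Proof.* Assume $\mathcal E(\eta)$, so that $\hat P$ and $\hat H$ are complementary, and let $i\succ j$. Then $\hat p_{ik}<\hat p_{jk}$ for every $k$. For $k\notin\{i,j\}$ this holds because $p_{jk}-p_{ik}\ge r_{\min}\ge2\eta$. For $k\in\{i,j\}$ it holds because $\hat p_{ij}<\frac12<\hat p_{ji}$.

Since $g_c$ is strictly increasing and fixes $\frac12$, we get $\hat h_{ik}<\hat h_{jk}$ for every $k$. If $\hat\pi_i\le\hat\pi_j$, then (1) gives

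$$1=\sum_k\hat h_{ik}(\hat\pi_i+\hat\pi_k)<\sum_k\hat h_{jk}(\hat\pi_j+\hat\pi_k)=1,$$

where the inequality is strict because some $\hat\pi_k$ is positive. This contradiction shows that $\hat\pi_i>\hat\pi_j$. Lemma 1 gives the probability statement. ∎

### A.4. Proofs of Theorems 3 and 4

*Proof.* Assume $\mathcal E(\gamma_{\min})$, so that $\hat H$ is complementary. Suppose that $\Delta>0$ and $c\ge\ln(3n/\Delta)/\ln\hat\alpha$. Whenever $i\succ j$, we have $t_{ij}=0$, $\hat p_{ij}<\hat p_{ji}$, and

$$0\le\hat h_{ij}\le(\hat p_{ij}/\hat p_{ji})^c\le\hat\alpha^{-c}\le\frac{\Delta}{3n}.$$

By complementarity, every entry of $\hat H-T$ has absolute value at most $\Delta/(3n)$. Lemma 5 gives $\|\hat\pi-s\|\le\frac23\Delta$. Every vector $x$ satisfies $|x_i-x_j|\le\sqrt2\,\|x\|$, so

$$s_i-s_j\ge\Delta\quad\Longrightarrow\quad\hat\pi_i-\hat\pi_j\ge\Bigl(1-\tfrac{2\sqrt2}{3}\Bigr)\Delta>0. \tag{2}$$

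For Theorem 3, take $\Delta=\beta$. Then (2) applies to every $i\in\mathrm{MA}(P)$ and $j\notin\mathrm{MA}(P)$.

For Theorem 4, take $\Delta=n^{-n}$. By Lemma 6(b), (2) applies whenever $s_i>s_j$. This includes every $i\in\mathrm{MA}(P)$ and $j\notin\mathrm{MA}(P)$ by definition, and every $i\in\mathrm{TC}(P)$ and $j\notin\mathrm{TC}(P)$ by Lemma 6(a).

In both cases Lemma 1 gives the probability statement. ∎
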